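\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\bar\alpha}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}

\title{Time-Scale Spectra at the Anti-Collapse Threshold:\\ Exact Tails, Uniform Crossover, and Slow Drift Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Livi's anti-collapse model, the logarithmic time scales of a trained recurrent network follow the stationary law of a jump diffusion with saturating drift and tempered $\alpha$-stable jumps.
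The tail of this law changes form at a threshold value of the jump amplitude, and its behavior at the threshold was left open.
We prove one exact tail formula that holds below, at, and above the threshold.
It requires a condition on the rate of drift saturation, which is also necessary when the drift approaches its limit from one side.
At the threshold, the forgetting envelope at lag $\ell$ is then asymptotically proportional to $\ell^{-\lambda}(\log\ell)^{\alpha-1}$, $\ell^{-\lambda}/\log\log\ell$, or $\ell^{-\lambda}$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$, where $\lambda$ is the tempering rate.
For integrable drift corrections the formula is uniform in the jump amplitude, and the passage through the threshold has a Mittag-Leffler scaling limit.
For slower saturation the threshold law depends on the drift, and we identify three further regimes.
\end{abstract}

\tableofcontents

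\section{Introduction}

How far back a recurrent network can learn depends on how many of its neurons keep very long time scales.
Livi~\cite{livi} describes these time scales by a stochastic model in which a restoring drift competes with Gaussian noise and tempered stable jumps.
The tail of the stationary time-scale density $p_\infty(\tau)$ determines the envelope $f_0(\ell)$, the average weight that the network retains at lag $\ell$.

The main result of~\cite{livi} is a dichotomy in the jump amplitude $\eta_J$.
Let $\alpha\in(0,2)$ be the stability index of the jumps and $\lambda$ their tempering rate.
Above an explicit threshold $\eta_J^*$, a characteristic equation has a root $\beta<\lambda$, and an exponential ansatz gives $p_\infty(\tau)\sim c\,\tau^{-1-\beta}$.
Strictly below the threshold, it is proved that $p_\infty(\tau)\sim c\,\tau^{-1-\lambda}(\log\tau)^{-1-\alpha}$.
At $\eta_J=\eta_J^*$ neither argument applies, and both the tail and the envelope are left open.
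What happens there, and how does one law turn into the other?

Two features make the threshold difficult.
After exponential tilting, the jumps have a power tail, with infinite mean when $\alpha\le1$.
Also, the model only assumes that the drift converges, and at the threshold an arbitrarily small change of its limit changes the regime.
The answer must therefore involve the rate of convergence.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{The exact threshold law, with a sharp condition.}
Theorem~\ref{thm:exact} gives an asymptotic equivalent of $p_\infty$, with an identified positive constant, for every $\eta_J>0$.
Its hypothesis on the drift is necessary and sufficient among corrections of one sign.
At the threshold with $\alpha\le1$, it admits corrections that are not integrable.

\item \emph{A uniform passage through the threshold.}
Theorem~\ref{thm:uniform} shows that, for integrable corrections, the same equivalent holds uniformly in $\eta_J$.
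It gives the width of the critical window and the scaling function inside it.

\item \emph{A phase structure within the threshold.}
Theorem~\ref{thm:slow} treats drifts that saturate too slowly for Theorem~\ref{thm:exact}.
At a critical rate, the exponent of the logarithmic correction varies continuously with the size of the drift correction.
At slower rates, the form of the tail depends on its sign.
\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework} sets up the model.
Section~\ref{sec:phase} states the tail theorems, Section~\ref{sec:envelope} converts them into envelope laws, and Section~\ref{sec:discussion} describes their limits.
The proofs are in Appendices~\ref{app:kernel}--\ref{app:slow}.

\section{Related Work}
\label{sec:related}

The model, the threshold, the sub-threshold law, and the integrated stationary equation~\eqref{eq:balance} are due to Livi~\cite{livi}.
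Livi and Bianchi~\cite{livibianchi} build on the power law above the threshold to select control targets for training.

In probabilistic terms, the process is asymptotically homogeneous in space.
Stationary tails of Markov chains with this property were studied by Borovkov and Korshunov~\cite{bk}, Korshunov~\cite{k04}, and Denisov, Korshunov and Wachtel~\cite{dkw}.
When a Cram\'er root exists and the tilted mean is finite, summable perturbations preserve the purely exponential tail.
Non-summable perturbations of one sign destroy it, under further conditions~\cite{dkw}.
For fixed $\eta_J>\eta_J^*$, and at the threshold with $\alpha>1$, Theorem~\ref{thm:exact} is the counterpart of these results for the density of a jump diffusion.
Its new range is the threshold with $\alpha\le1$.

An infinite tilted mean was treated by Korshunov~\cite{k05} for the maximum of a random walk, and by Kevei~\cite{kevei} for perpetuities, through strong renewal theorems.
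The factors $(\log\tau)^{\alpha-1}$ and $1/\log\log\tau$ below have the form of the reciprocal truncated mean found there.
Those models approach a random walk exponentially fast in the logarithmic coordinate.
Here the approach can be arbitrarily slow, and we find where that factor stops being correct and what replaces it.
Uniform tail approximations and Mittag-Leffler limits are known for a different transition, the heavy-traffic limit of a random walk or L\'evy process whose drift tends to zero~\cite{kbz,dk}.

Several of our tools come from elsewhere.
The link between completely monotone jumps and Pick functions goes back to Rogers~\cite{rogers}; see also Kwa\'snicki~\cite{kwasnicki}.
Controlling a perturbation series by a Kato-type condition and a 3G inequality is standard for Schr\"odinger perturbations~\cite{bhj}.
Exponents defined by a ratio of Gamma functions are familiar from fractional operators with Hardy potentials~\cite{bgjp}.
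That the survival function is harmonic for a dual generator is an instance of Siegmund duality~\cite{siegmund}.

\section{Conceptual framework}
\label{sec:framework}

\subsection{Stochastic model and standing assumption}

The log-effective decay rate $\zeta=-\log\tau$ solves
\begin{equation}
\label{eq:sde}
d\zeta(t)=F(\zeta(t))\,dt+\sqrt{2\eta_G}\,dZ_t+dJ_t .
\end{equation}
Here $Z$ is a Brownian motion and $J$ is an independent symmetric pure-jump L\'evy process with L\'evy measure
\[
\nu(dy)=\eta_Jc_\alpha\,e^{-\lambda|y|}|y|^{-1-\alpha}\,dy .
\]
The constants $\eta_G,\eta_J,c_\alpha,\lambda$ are positive, and $\alpha\in(0,2)$ is called $\alpha_{\mathrm{jump}}$ in~\cite{livi}.
We put
\[
B=\eta_Jc_\alpha/\lambda,\qquad \ab=\min(\alpha,1).
\]

\begin{assumption}[Restoring and saturating drift]
\label{ass:main}
The drift $F$ is continuous, there is a $\zeta^*$ with $(\zeta-\zeta^*)F(\zeta)\le0$ for all $\zeta$, and $F(\zeta)\to\kappa>0$ as $\zeta\to-\infty$.
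The process~\eqref{eq:sde} has an invariant probability law.
\end{assumption}

These are the hypotheses of~\cite{livi}, with continuity made explicit, and they are in force throughout.
We use invariance only through the stationary forward equation.
Appendix~\ref{app:kernel} shows that the invariant law is unique and has a continuous density.
Expectations refer to this law.

We work with $X=\log\tau=-\zeta$, its density $g$, and its tail $H(x)=\int_x^\infty g$.
The time-scale density, the survival function, and the unweighted envelope are
\[
p_\infty(\tau)=\frac{g(\log\tau)}{\tau},\qquad S(\tau)=H(\log\tau),\qquad f_0(\ell)=\E\,e^{-\ell/\tau}.
\]
The \emph{drift correction} is
\[
\eps(x)=\kappa-F(-x),\qquad \eps(x)\to0\quad(x\to\infty).
\]
It is positive where the restoring force is weaker than its limit.
The symbol $\sim$ always means that the ratio tends to one.

\subsection{Characteristic function and threshold}

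The characteristic function of~\cite{livi} is $\Phi(s)=\eta_Gs^2-\kappa s+\Psi(s)$, where
\begin{equation}
\label{eq:Psi}
\Psi(s)=\int(\cosh sy-1)\,\nu(dy)=\eta_Jc_\alpha
\begin{cases}
\Gamma(-\alpha)\bigl[(\lambda-s)^\alpha+(\lambda+s)^\alpha-2\lambda^\alpha\bigr],&\alpha\ne1,\\
(\lambda-s)\log(\lambda-s)+(\lambda+s)\log(\lambda+s)-2\lambda\log\lambda,&\alpha=1.
\end{cases}
\end{equation}
The integral converges for $|\operatorname{Re}s|\le\lambda$, and the closed form continues it to the upper half-plane.
Set
\[
P(s)=\Phi(s)/s,\qquad \delta=P(\lambda).
\]
The function $P$ increases strictly on $[-\lambda,\lambda]$, with $P(0)=-\kappa$.
If $\kappa>\eta_G\lambda$, the threshold $\eta_J^*>0$ is the amplitude at which $\delta=0$, and
\[
\delta=(\kappa-\eta_G\lambda)\,(\eta_J/\eta_J^*-1).
\]
Otherwise $\eta_J^*=0$ and $\delta>0$ for every $\eta_J>0$.
Let $\beta$ be the zero of $P$ in $(0,\lambda]$ when $\delta\ge0$, and let $\beta=\lambda$ when $\delta<0$.

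The scale of all threshold effects is set by $\chi(z)=P(\lambda)-P(\lambda-z)$.
By~\eqref{eq:Psi}, as $z\downarrow0$,
\begin{equation}
\label{eq:chi}
\chi(z)\sim
\begin{cases}
\alpha^{-1}\Gamma(1-\alpha)B\,z^\alpha,&\alpha<1,\\
B\,z\log(1/z),&\alpha=1,\\
P'(\lambda)\,z,&\alpha>1.
\end{cases}
\end{equation}
Here $P'(\lambda)$ is the left derivative, which is infinite for $\alpha\le1$.

\section{Phase structure at and near the threshold}
\label{sec:phase}

\subsection{One tail law for all jump amplitudes}

For $x>0$, define the \emph{tail profile}
\begin{equation}
\label{eq:profile}
v(x)=\frac{\mathbf 1_{\{\delta\ge0\}}}{P'(\beta)}
+\frac{\eta_Jc_\alpha}{\Gamma(1+\alpha)}\int_\lambda^\infty
\frac{(r-\lambda)^\alpha\,e^{-(r-\beta)x}}{r\,|P(r+i0)|^2}\,dr ,
\end{equation}
with $1/\infty=0$.
It is positive, bounded, and decreasing, and it depends on the drift only through $\kappa$.
Appendix~\ref{app:profile} shows that, as $x\to\infty$,
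\begin{equation}
\label{eq:vasym}
v(x)\sim
\begin{cases}
1/P'(\beta),&\delta>0,\\
1/\bigl(\Gamma(\ab)\,x\,\chi(1/x)\bigr),&\delta=0,\\
B\,\delta^{-2}x^{-1-\alpha},&\delta<0.
\end{cases}
\end{equation}

\begin{theorem}[Exact tail and sharp saturation condition]
\label{thm:exact}
Let $\eta_J>0$, and suppose that
\begin{equation}
\label{eq:cond}
\int_0^\infty|\eps(y)|\,v(y)\,dy<\infty
\qquad\text{and}\qquad
\lim_{x\to\infty}\int_0^{x/2}|\eps(x-y)|\,v(y)\,dy=0 .
\end{equation}
Then $M=\E\bigl[(\kappa-F(\zeta))e^{-\beta\zeta}\bigr]$ converges absolutely, $M>0$, and
\begin{equation}
\label{eq:main}
p_\infty(\tau)\sim M\,\tau^{-1-\beta}\,v(\log\tau),\qquad\tau\to\infty .
\end{equation}
Conversely, suppose that $\eps$ does not change sign on some right half-line.
If~\eqref{eq:main} holds with any constant in $(0,\infty)$ in place of $M$, then~\eqref{eq:cond} holds.
\end{theorem}

Combining~\eqref{eq:chi}, \eqref{eq:vasym}, and~\eqref{eq:main} gives the missing case of~\cite{livi}.

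\begin{corollary}[The threshold law]
\label{cor:threshold}
If $\eta_J=\eta_J^*>0$ and~\eqref{eq:cond} holds, then
\[
p_\infty(\tau)\sim M\,\tau^{-1-\lambda}\times
\begin{cases}
\dfrac{\alpha\sin\pi\alpha}{\pi B}\,(\log\tau)^{\alpha-1},&0<\alpha<1,\\[8pt]
\dfrac1{B\log\log\tau},&\alpha=1,\\[8pt]
\dfrac1{P'(\lambda)},&1<\alpha<2.
\end{cases}
\]
\end{corollary}

\begin{remark}[Reading the condition]
Below the threshold, $v$ is integrable and~\eqref{eq:cond} is automatic, so the theorem contains the sub-threshold law of~\cite{livi}.
Above the threshold, and at the threshold with $\alpha>1$, the condition says that $\eps$ is integrable at infinity.
The exact power law therefore needs more than $F\to\kappa$: it fails if $\eps(x)=1/x$ for large $x$.

If $|\eps|$ is eventually nonincreasing, the second part of~\eqref{eq:cond} follows from the first by dominated convergence.
At the threshold, a correction $\eps(x)\sim c\,x^{-\gamma}$ with $c\ne0$ satisfies~\eqref{eq:cond} exactly when $\gamma>\min(\alpha,1)$.
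\end{remark}

\subsection{Uniform crossover}

The three lines of~\eqref{eq:vasym} do not match as $\delta\to0$.
The full profile~\eqref{eq:profile}, however, stays accurate.
Write $E_{\ab,\ab}(\xi)=\sum_{j\ge0}\xi^j/\Gamma(\ab j+\ab)$ for the Mittag-Leffler function.

\begin{theorem}[Uniformity and critical window]
\label{thm:uniform}
Let $\eta_J$ range over a compact interval $I\subset(0,\infty)$, with $F$ and the other parameters fixed and Assumption~\ref{ass:main} satisfied for each $\eta_J\in I$.
Suppose that $\int_0^\infty|\eps|<\infty$ and that $\zeta F(\zeta)\to-\infty$ as $\zeta\to+\infty$.
\begin{enumerate}[label=(\roman*)]
\item The constant $M$ is positive and continuous on $I$, and
\[
\lim_{\tau\to\infty}\ \sup_{\eta_J\in I}\left|\frac{p_\infty(\tau)}{M\,\tau^{-1-\beta}\,v(\log\tau)}-1\right|=0 .
\]
\item Let $\eta_J^*\in I$, and evaluate $\chi$ at $\eta_J^*$.
If $\tau\to\infty$ and $\eta_J\in I$ varies so that $\delta/\chi(1/\log\tau)\to\xi\in\R$, then
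\begin{equation}
\label{eq:crossover}
\frac{p_\infty(\tau;\eta_J)}{p_\infty(\tau;\eta_J^*)}\longrightarrow\Gamma(\ab)\,E_{\ab,\ab}(\xi).
\end{equation}
For $\alpha\ge1$ the limit equals $e^\xi$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:chi}, the critical window in $\eta_J$ has width of order $(\log\tau)^{-\alpha}$ for $\alpha<1$, $\log\log\tau/\log\tau$ for $\alpha=1$, and $1/\log\tau$ for $\alpha>1$.
The hypothesis at $\zeta=+\infty$ only prevents mass from escaping to very short time scales as $\eta_J$ varies.

\subsection{Slowly saturating drifts}

Condition~\eqref{eq:cond} fails at the threshold once $|\eps(x)|$ is as large as $\chi(1/x)$.
The next result describes the tail at this rate and at slower ones.

\begin{theorem}[Drift-dependent threshold laws]
\label{thm:slow}
Let $\eta_J=\eta_J^*>0$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Critical rate.} If $\eps(x)/\chi(1/x)\to a\in\R$, then
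\[
p_\infty(\tau)=\tau^{-1-\lambda}(\log\tau)^{\rho+o(1)} .
\]
For $\alpha\ge1$, the exponent is $\rho=\max(a,-\alpha)$.
For $\alpha<1$, it is the unique solution $\rho>-1$ of
\[
\frac{\Gamma(1+\rho)}{\Gamma(1+\rho-\alpha)}=a .
\]
\item \emph{Slowly vanishing excess of drift.} If $-\eps$ is eventually positive and regularly varying with index $-\gamma$, where $0\le\gamma<\ab$, then $\E[\tau^\lambda]<\infty$ and
\[
p_\infty(\tau)\sim\frac{B\,\E[\tau^\lambda]}{|\eps(\log\tau)|}\;\tau^{-1-\lambda}(\log\tau)^{-1-\alpha}.
\]
\item \emph{Slowly vanishing deficit of drift.} If $\eps$ is eventually positive and regularly varying with index $-\gamma$, where $0\le\gamma<\ab$, then
\[
\log\bigl(\tau^{1+\lambda}p_\infty(\tau)\bigr)\sim\frac{\chi^{-1}\bigl(\eps(\log\tau)\bigr)\,\log\tau}{1-\gamma/\ab},
\]
where $\chi^{-1}$ is the inverse function of $\chi$.
\end{enumerate}
\end{theorem}

\section{Envelope decay laws}
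\label{sec:envelope}

The following auxiliary lemma lets us move between the density, the survival function, and the envelope.
It needs no rate of saturation.

\begin{lemma}
\label{lem:transfer}
For every $\eta_J>0$,
\[
\tau p_\infty(\tau)\sim\beta S(\tau),\qquad f_0(\ell)\sim\Gamma(1+\beta)\,S(\ell).
\]
In particular, all three functions are regularly varying.
Under the hypotheses of Theorem~\ref{thm:uniform}, both equivalences are uniform on $I$.
\end{lemma}

Thus~\eqref{eq:main} gives $f_0(\ell)\sim M\,\Gamma(\beta)\,\ell^{-\beta}v(\log\ell)$, and~\eqref{eq:crossover} also holds for $S$ and $f_0$.
Table~\ref{tab:laws} lists the resulting laws.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Jump amplitude}&\textbf{Drift correction}&\textbf{Envelope $f_0(\ell)$}\\
\midrule
$\eta_J>\eta_J^*$&integrable&$\ell^{-\beta}$\\
\midrule
$\eta_J=\eta_J^*$, $\alpha>1$&integrable&$\ell^{-\lambda}$\\
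$\eta_J=\eta_J^*$, $\alpha=1$&condition~\eqref{eq:cond}&$\ell^{-\lambda}/\log\log\ell$\\
$\eta_J=\eta_J^*$, $\alpha<1$&condition~\eqref{eq:cond}&$\ell^{-\lambda}(\log\ell)^{\alpha-1}$\\
$\eta_J=\eta_J^*$&$\eps(x)/\chi(1/x)\to a$&$\ell^{-\lambda}(\log\ell)^{\rho+o(1)}$\\
$\eta_J=\eta_J^*$&$\eps(x)\sim-c\,x^{-\gamma}$&$\ell^{-\lambda}(\log\ell)^{\gamma-1-\alpha}$\\
$\eta_J=\eta_J^*$&$\eps(x)\sim c\,x^{-\gamma}$&$\ell^{-\lambda}\exp\bigl((\log\ell)^{1-\gamma/\ab+o(1)}\bigr)$\\
\midrule
$0<\eta_J<\eta_J^*$&arbitrary~\cite{livi}&$\ell^{-\lambda}(\log\ell)^{-1-\alpha}$\\
\bottomrule
\end{tabular}
\caption{Envelope laws, up to positive constant factors. Here $c>0$ and $0<\gamma<\ab$.}
\label{tab:laws}
\end{table}

\section{Discussion}
\label{sec:discussion}

The threshold belongs to the anti-collapsed phase, with leading exponent $\lambda$.
The correction to this power law is fixed by the jump index when the drift saturates quickly, and depends on the drift when it saturates slowly.
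The critical window closes only logarithmically in the time scale.
Consequently, the threshold law also describes nearby amplitudes over very long ranges of $\tau$.

\paragraph{Future directions.}
Parts (i) and (iii) of Theorem~\ref{thm:slow} identify the correction on a logarithmic scale only.
Exact equivalents would need finer hypotheses on $\eps$.
The converse in Theorem~\ref{thm:exact} does not cover oscillating corrections, where cancellation can occur.
Finally, all results concern the stationary model~\eqref{eq:sde}.
We have not tested whether the corrections can be resolved in trained networks.

\begin{thebibliography}{99}

\bibitem{akhiezer} N.~I. Akhiezer. \emph{The Classical Moment Problem}. Oliver and Boyd, 1965.

\bibitem{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{bgjp} K.~Bogdan, T.~Grzywny, T.~Jakubowski, and D.~Pilarczyk. Fractional Laplacian with Hardy potential. arXiv:1710.08378.

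\bibitem{bhj} K.~Bogdan, W.~Hansen, and T.~Jakubowski. Localization and Schr\"odinger perturbations of kernels. arXiv:1201.4530.

\bibitem{bk} A.~A. Borovkov and D.~A. Korshunov. Large-deviation probabilities for one-dimensional Markov chains, Parts 1 and 2. \emph{Theory Probab. Appl.}, 41:1--24, 1996, and 45:379--405, 2000.

\bibitem{dkw} D.~Denisov, D.~Korshunov, and V.~Wachtel. Harmonic functions and stationary distributions for asymptotically homogeneous transition kernels on $\mathbb Z^+$. arXiv:1312.2201.

\bibitem{dk} D.~Denisov and J.~Kugler. Heavy traffic and heavy tails for the maximum of a random walk. arXiv:1403.7325.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, second edition, 1971.

\bibitem{kevei} P.~Kevei. A note on the Kesten--Grincevi\v{c}ius--Goldie theorem. \emph{Electron. Commun. Probab.}, 21(51):1--12, 2016.

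\bibitem{k04} D.~A. Korshunov. One-dimensional asymptotically homogeneous Markov chains: Cram\'er transform and large deviation probabilities. \emph{Siberian Adv. Math.}, 14(4):30--70, 2004.

\bibitem{k05} D.~A. Korshunov. The critical case of the Cram\'er--Lundberg theorem on the asymptotic tail behavior of the maximum of a negative drift random walk. \emph{Sibirsk. Mat. Zh.}, 46(6):1335--1340, 2005.

\bibitem{kbz} K.~M. Kosi\'nski, O.~Boxma, and B.~Zwart. Convergence of the all-time supremum of a L\'evy process in the heavy-traffic regime. arXiv:1007.0155.

\bibitem{kwasnicki} M.~Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. arXiv:1811.06617.

\bibitem{livi} L.~Livi. Anti-collapse dynamics and the emergence of multi-time-scale learning in recurrent neural networks. arXiv:2606.29519, 2026.

\bibitem{livibianchi} L.~Livi and F.~M. Bianchi. A Pareto front of control targets for the learning dynamics of recurrent neural networks. arXiv:2612.06026, 2026.

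\bibitem{rogers} L.~C.~G. Rogers. Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.}, 47:177--191, 1983.

\bibitem{siegmund} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.}, 4:914--924, 1976.

\end{thebibliography}

\appendix

\section{The stationary equation and its fundamental solution}
\label{app:kernel}

This appendix rewrites stationarity as a convolution equation with an explicit kernel.
We write $\hat f(s)=\int e^{sx}f(x)\,dx$, and $C$ denotes a positive constant that may change from line to line.
Put $b(x)=F(-x)=\kappa-\eps(x)$, $x^*=-\zeta^*$, and $b_+=\sup b<\infty$.

\subsection{Integrated balance}

Let $\bar\nu(y)=\nu((y,\infty))$ for $y>0$, and let $K(y)=\int_{|y|}^\infty\bar\nu$.
Then $K\in L^1(\R)$, and
\begin{equation}
\label{eq:nutail}
\bar\nu(y)\le B\,y^{-1-\alpha}e^{-\lambda y},\qquad\text{with asymptotic equality as }y\to\infty .
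\end{equation}
Hence $K(y+t)/K(y)\to e^{-\lambda t}$ as $y\to\infty$.
By Taylor's formula and Fubini's theorem, the jump operator satisfies
\[
\cJ\varphi(x):=\int_0^\infty\bigl[\varphi(x+y)+\varphi(x-y)-2\varphi(x)\bigr]\nu(dy)=(K*\varphi'')(x)
\]
whenever $\varphi\in C^2$ and $(K*|\varphi''|)(x)<\infty$.

We first repeat a computation from~\cite{livi}.
Let $\Pi$ be an invariant law of $X$, and let $N=\eta_G\Pi+K*\Pi$.
Stationarity says that $N''=-(b\Pi)'$ in distributions.
Thus $N$ is the function $\int_{(x,\infty)}b\,d\Pi$ plus an affine function.
The affine function vanishes because $N$ is a finite measure.
Since $\eta_G\Pi\le N$, the law $\Pi$ has a density $g$, and almost everywhere
\begin{equation}
\label{eq:balance}
\eta_G\,g(x)+(K*g)(x)=\int_x^\infty b(y)g(y)\,dy .
\end{equation}

The right side is integrable, and it is monotone on $(-\infty,x^*]$.
It therefore vanishes at $-\infty$, so that $\int bg=0$ and $\int|b|g\le2b_+$.
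Bounding~\eqref{eq:balance}, and also integrating it over $\R$, we obtain
\begin{equation}
\label{eq:apriori}
\|\eps g\|_1\le\kappa+2b_+,\qquad g\le\frac{b_+}{\eta_G}H,\qquad\int|x-x^*|\,|b(x)|\,g(x)\,dx=\eta_G+\|K\|_1 .
\end{equation}
The middle bound shows that $H>0$ everywhere and that $\log H$ is Lipschitz.

\subsection{Spectral representation of the kernel}

\begin{lemma}
\label{lem:kernel}
There is an integrable function $k$ of bounded variation with $\hat k(s)=-1/P(s)$ for $-\lambda<\operatorname{Re}s<\beta$, and $\|k\|_1\le1/(\eta_G\beta)$.
The function $v(x)=e^{\beta x}k(x)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $x<0$, $|v(x)|\le e^{\lambda x}/\eta_G$.
\item For $x>0$, it is given by~\eqref{eq:profile} and is log-convex, with $v(0+)\le1/\eta_G$. In particular,
\begin{equation}
\label{eq:3G}
v(x-y)\,v(y)\le v(x)/\eta_G,\qquad0<y<x .
\end{equation}
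\item For fixed $x>0$, $v(x)$ is continuous in $\eta_J$.
As $x\to\infty$, $v(x+1)/v(x)\to1$, uniformly for $\eta_J$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gamma integral gives $\bar\nu(y)=\int_\lambda^\infty e^{-ry}\mu(r)\,dr$, with
$\mu(r)=\eta_Jc_\alpha(r-\lambda)^\alpha/(\Gamma(1+\alpha)r)$.
Since $\Psi(s)=s^2\hat K(s)$,
\begin{equation}
\label{eq:Pick}
P(s)=s\bigl(\eta_G+\hat K(s)\bigr)-\kappa
=\eta_Gs-\kappa+\int_\lambda^\infty\Bigl(\frac1{r-s}-\frac1{r+s}\Bigr)\mu(r)\,dr .
\end{equation}
So $P$, and hence $-1/P$, maps the upper half-plane into itself.
Moreover, $|P(iy)|\ge\eta_Gy$ for $y>0$, and $P(iy)/(iy)\to\eta_G$ as $y\to\infty$.

We use the Nevanlinna representation and Stieltjes inversion~\cite[Chapter~3]{akhiezer}.
An analytic self-map $h$ of the upper half-plane with $\sup_{y>0}y|h(iy)|<\infty$ has the form $h(s)=\int(r-s)^{-1}\sigma(dr)$, where $\sigma$ is a positive measure of mass $\lim_{y\to\infty}y|h(iy)|$.
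On any open interval to which $h$ extends continuously, $\sigma$ has density $\pi^{-1}\operatorname{Im}h(r+i0)$.

Take $h=-1/P$.
Then $\sigma$ has mass $1/\eta_G$, and it has no mass on $(-\lambda,\lambda)\setminus\{\beta\}$.
By~\eqref{eq:Psi}, $P$ extends continuously to $(\lambda,\infty)$, and by~\eqref{eq:Pick} its imaginary part there is $\pi\mu(r)>0$.
So $\sigma$ has density $\mu(r)/|P(r+i0)|^2$ on that interval.
By dominated convergence,
\[
\sigma(\{\beta\})=\lim_{s\uparrow\beta}\frac{\beta-s}{-P(s)}=\frac{\mathbf 1_{\{\delta\ge0\}}}{P'(\beta)} .
\]
The same limit at $\lambda$ gives $\sigma(\{\lambda\})=0$ when $\delta>0$.
Now define
\[
k(x)=\int_{(0,\infty)}e^{-rx}\sigma(dr)\quad(x>0),\qquad
k(x)=-\int_{(-\infty,0)}e^{-rx}\sigma(dr)\quad(x<0).
\]
Integration in $x$ gives the transform and the $L^1$ bound.
Properties (a) and (b) follow from the description of $\sigma$, since a mixture of exponentials is log-convex.

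For (c), the Stieltjes transform of $\sigma$ is continuous in $\eta_J$ and its mass is constant, so $\sigma$ is weakly continuous in $\eta_J$.
It has no atom at zero, and $\beta$ is continuous in $\eta_J$.
Hence $v(x)$ is continuous in $\eta_J$.
The ratio $v(x+1)/v(x)$ is nondecreasing in $x$ by log-convexity.
It tends to one because $\beta$ is the smallest positive point in the support of $\sigma$.
Dini's theorem gives uniformity.
\end{proof}

\begin{lemma}
\label{lem:solve}
Let $f$ be a finite signed measure.
Then $G=k*f$ is the only integrable distributional solution of $(\eta_GG+K*G)'+\kappa G=f$.
If $f$ has a continuous density on an open interval, then $W(x)=\int_x^\infty G$ is $C^2$ there and satisfies $\eta_GW''+\kappa W'+\cJ W=-f$ there.
\end{lemma}

\begin{proof}
By~\eqref{eq:Pick}, the equation is equivalent to $-P\hat G=\hat f$ on the imaginary axis, where $\operatorname{Re}P=-\kappa\ne0$.
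This proves the first claim.

Near a point of the interval, write $f=f_1+f_2$, where $f_1$ is continuous with compact support and $f_2$ vanishes near the point.
Then $k*f_1\in C^1$, because the derivative of $k$ is a finite measure.
Also $k*f_2$ is smooth near the point, because each derivative of $k$ is bounded outside any neighborhood of zero.
So $W$ is $C^2$ on the interval, and it is bounded on $\R$.
For a test function $\varphi$ supported in the interval, $\int(K*W)\varphi''=\int W\cJ\varphi=\int\varphi\,\cJ W$.
Substituting $G=-W'$ in the equation gives the last claim.
\end{proof}

Differentiating~\eqref{eq:balance} and applying the lemma gives the basic identity
\begin{equation}
\label{eq:conv}
g=k*(\eps g).
\end{equation}
Since $k$ is bounded and $\eps g\in L^1$, the density is bounded and continuous, and~\eqref{eq:balance} holds everywhere.
The second part of the lemma then gives $H\in C^2(\R)$ and
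\begin{equation}
\label{eq:dual}
\cA H=0,\qquad\text{where}\quad\cA W=\eta_GW''+bW'+\cJ W .
\end{equation}

\subsection{Comparison principle}

\begin{lemma}
\label{lem:comp}
Let $D$ and $W$ be bounded and continuous on $\R$, be $C^2$ on $(R,\infty)$, and vanish at $+\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $D\le0$ on $(-\infty,R]$ and $\cA D\ge0$ on $(R,\infty)$, then $D\le0$.
\item If $\cA W\ge0$ on $(R,\infty)$, then $W\le CH$.
\item If $\cA W\le0$ on $(R,\infty)$ and $W$ is positive and nonincreasing, then $H\le CW$.
\end{enumerate}
Moreover, the stationary forward equation has only one probability solution.
\end{lemma}

\begin{proof}
If (a) fails, $D$ has a positive global maximum at some $x>R$.
There $D'=0$ and $D''\le0$.
Also $\cJ D(x)<0$, because $D$ vanishes at $+\infty$ and $\nu$ has full support.
This contradicts $\cA D(x)\ge0$.

For (b) and (c), apply (a) to $W-CH$ and to $H-CW$, with $C$ so large that the function is nonpositive on $(-\infty,R]$.
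The difference of two stationary tails solves~\eqref{eq:dual} and vanishes at $\pm\infty$, so the argument for (a) shows that it is zero.
\end{proof}

\subsection{Asymptotics of the profile}
\label{app:profile}

For $\delta>0$, \eqref{eq:vasym} follows from~\eqref{eq:profile} by dominated convergence.
For $\delta<0$, the density of the finite measure $\sigma$ at $\lambda+t$ is asymptotic to $B\delta^{-2}t^\alpha/\Gamma(1+\alpha)$ as $t\downarrow0$.
Integrating against $e^{-tx}$ gives~\eqref{eq:vasym}.
The case $\delta=0$ is the next lemma with $\xi=0$.

\begin{lemma}
\label{lem:ML}
Let $\eta_J^*>0$, and evaluate $\chi$ at $\eta_J^*$.
Take $x_n\to\infty$ and a sequence of jump amplitudes, whose associated quantities carry the index $n$.
If $\delta_n/\chi(1/x_n)\to\xi\in\R$, then
\[
x_n\,\chi(1/x_n)\,e^{\lambda x_n}k_n(x_n)\longrightarrow E_{\ab,\ab}(\xi).
\]
\end{lemma}

\begin{proof}
The amplitudes tend to $\eta_J^*$.
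The function $\chi_n(z)-\eta_Gz$ is nonnegative and proportional to the amplitude, so $\chi_n/\chi\to1$ uniformly on $(0,\lambda)$.
Fix $s>0$ with $s^{\ab}>|\xi|$.
By~\eqref{eq:chi},
\[
\frac{-P_n(\lambda-s/x_n)}{\chi(1/x_n)}=\frac{\chi_n(s/x_n)-\delta_n}{\chi(1/x_n)}\longrightarrow s^{\ab}-\xi>0 .
\]
In particular, $\lambda-s/x_n<\beta_n$ for large $n$.

Let $V_n(t)=x_n\chi(1/x_n)e^{\lambda x_nt}k_n(x_nt)$ for $t>0$.
The negative half-line contributes $O(1)$ to $\hat k_n(\lambda-s/x_n)$.
Hence
\[
\int_0^\infty e^{-st}V_n(t)\,dt=\chi(1/x_n)\Bigl[\frac{-1}{P_n(\lambda-s/x_n)}+O(1)\Bigr]\longrightarrow\frac1{s^{\ab}-\xi}.
\]
Termwise integration shows that the limit is the Laplace transform of $V(t)=t^{\ab-1}E_{\ab,\ab}(\xi t^{\ab})$.
Convergence of the Laplace transforms of positive measures on a half-line implies convergence of their distribution functions at continuity points~\cite[XIII.1, Theorem~2a]{feller}.
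So the integrals of $V_n$ over bounded intervals converge to those of $V$.

Each $V_n$ is convex.
Therefore, for $0<y<1$,
\[
2V_n(1+y)-V_n(1+2y)\le V_n(1)\le\tfrac12\bigl[V_n(1-y)+V_n(1+y)\bigr].
\]
Average over $y\in(0,h)$, let $n\to\infty$, and then let $h\downarrow0$.
This gives $V_n(1)\to V(1)$.
\end{proof}

\section{Exact and uniform tail laws}
\label{app:exact}

Let $u(x)=e^{\beta x}g(x)$.
Then~\eqref{eq:conv} reads $u=v*(\eps u)$, the constant is $M=\int\eps u$, and~\eqref{eq:main} says that $u/v\to M$.
For $x>R\ge1$, split the equation as
\begin{equation}
\label{eq:split}
u=u_R+T_Ru,\qquad
u_R(x)=\int_{-\infty}^Rv(x-y)\eps(y)u(y)\,dy,\qquad
T_Rw(x)=\int_R^\infty v(x-y)\eps(y)w(y)\,dy .
\end{equation}
For $y\le R$, \eqref{eq:3G} gives $v(x-y)\le v(x-R)\le v(x)/(\eta_Gv(R))$.
By Lemma~\ref{lem:kernel}(c) and dominated convergence,
\begin{equation}
\label{eq:uR}
|u_R(x)|\le C_R\,v(x),\qquad C_R=\frac{e^{\beta R}\|\eps g\|_1}{\eta_G\,v(R)},\qquad
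\lim_{x\to\infty}\frac{u_R(x)}{v(x)}=\int_{-\infty}^R\eps u .
\end{equation}
The size of $T_R$ relative to $v$ is measured by
\[
q(R)=\sup_{x>R}\frac1{v(x)}\int_R^\infty|v(x-y)\,\eps(y)|\,v(y)\,dy .
\]
By Lemma~\ref{lem:kernel}(a), the range $y>x$ contributes at most $\sup_{y>x}|\eps(y)|/(\lambda\eta_G)$ to the quotient.
We write $Q(x)=\int_0^{x/2}|\eps(x-y)|v(y)\,dy$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:vasym}, $v$ is regularly varying, so $v(x/2)\le Cv(x)$ for all $x>0$.

\emph{Upper bound.}
Assume~\eqref{eq:cond}.
Use $v(x-y)\le Cv(x)$ for $R<y\le x/2$, and $v(y)\le Cv(x)$ for $x/2<y<x$.
This gives
\[
q(R)\le C\int_R^\infty|\eps|v+C\sup_{x>R}Q(x)+\frac{\sup_{y>R}|\eps(y)|}{\lambda\eta_G}\longrightarrow0\qquad(R\to\infty).
\]
Fix $R$ such that
\begin{equation}
\label{eq:chooseR}
q(R)\le\tfrac13,\qquad\|k\|_1\sup_{y>R}|\eps(y)|\le\tfrac12 .
\end{equation}
The second inequality gives $|T_R^ju(x)|\le2^{-j}\|g\|_\infty e^{\beta x}$, which tends to zero as $j\to\infty$.
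Iterating~\eqref{eq:split} therefore gives $u=\sum_{j\ge0}T_R^ju_R$.
The first inequality then yields
\begin{equation}
\label{eq:upper}
u\le\tfrac32C_R\,v\quad\text{on }(R,\infty).
\end{equation}
In particular, $\int|\eps|u<\infty$.

\emph{The limit.}
For $x>R'\ge R$, \eqref{eq:upper} gives
\begin{equation}
\label{eq:remainder}
|u(x)-u_{R'}(x)|\le\tfrac32C_R\,q(R')\,v(x).
\end{equation}
Divide by $v(x)$, let $x\to\infty$ using~\eqref{eq:uR}, and then let $R'\to\infty$.
We obtain $u/v\to M$, and so $M\ge0$.

\emph{Positivity.}
On $(R,\infty)$, let $\tilde u=\sum_{j\ge0}T_R^jv$.
Then $\tilde u=v+T_R\tilde u$, and $|\tilde u-v|\le v/2$ by~\eqref{eq:chooseR}.
Let $f$ be the sum of the unit mass at zero and the measure with density $\mathbf 1_{\{x>R\}}\eps(x)e^{-\beta x}\tilde u(x)$.
On $(R,\infty)$, the function $k*f$ is continuous and equals $e^{-\beta x}\tilde u$.

Put $W(x)=\int_x^\infty k*f$.
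On $(R,\infty)$ we have $f=-\eps W'$, so Lemma~\ref{lem:solve} gives $\cA W=0$ there.
By Lemma~\ref{lem:comp}(b),
\[
CH(x)\ge W(x)\ge\tfrac12\int_x^\infty k,\qquad x>R .
\]
If $M$ were zero, we would have $H(x)=o(\int_x^\infty k)$.
Hence $M>0$.

\emph{Necessity.}
Condition~\eqref{eq:cond} always holds when $\delta<0$, so let $\delta\ge0$.
Suppose that $u/v$ has a finite positive limit.
Choose $R$ so that, on $(R,\infty)$, $\eps$ has one sign and $u/v$ lies between positive constants.
In $u(x)/v(x)$, the contribution of $y\le R$ converges by~\eqref{eq:uR}, and the contribution of $y>x$ tends to zero.
Hence $I_1(x)+I_2(x)$ converges, where
\[
I_1(x)=\int_R^{x/2}\frac{v(x-y)}{v(x)}\eps(y)u(y)\,dy,\qquad
I_2(x)=\int_{x/2}^x\frac{v(x-y)}{v(x)}\eps(y)u(y)\,dy .
\]
These terms have the same sign, so both are bounded for large $x$.
In $I_1$, the ratio $v(x-y)/v(x)$ lies in $[1,C]$.
The lower bound gives $\int_0^\infty|\eps|v<\infty$.
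The upper bound and dominated convergence then show that $I_1$ converges.
Thus $I_2$ converges too.

Now $|I_2|$ lies between positive multiples of $Q$.
The index of $v$ exceeds $-1$, so $\int_0^Lv\le CLv(L)$ for large $L$.
Therefore
\[
\frac1L\int_L^{2L}Q\le\frac1L\int_0^Lv\int_{L/2}^{2L}|\eps|\le C\int_{L/2}^{2L}|\eps|v\longrightarrow0\qquad(L\to\infty).
\]
So the limit of $I_2$ is zero, and $Q(x)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The constant in $v(x/2)\le Cv(x)$ need not be uniform near the threshold.
We use~\eqref{eq:3G} in its place.
For every $\eta_J$, it gives
\[
q(R)\le\frac1{\eta_G}\int_R^\infty|\eps|+\frac{\sup_{y>R}|\eps(y)|}{\lambda\eta_G}.
\]
Since $\beta_0=\min_I\beta>0$ and $\|k\|_1\le1/(\eta_G\beta_0)$, a single $R$ satisfies~\eqref{eq:chooseR} throughout $I$.
The constant $C_R$ is bounded on $I$ by~\eqref{eq:apriori} and Lemma~\ref{lem:kernel}(c).
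Thus~\eqref{eq:upper} and~\eqref{eq:remainder} are uniform, and
\begin{equation}
\label{eq:UI}
\sup_{\eta_J\in I}\int_{|y|>R'}|\eps|u\le Ce^{-\beta_0R'}+C\int_{R'}^\infty|\eps|\longrightarrow0\qquad(R'\to\infty).
\end{equation}
For fixed $R'$, the ratio $v(x-y)/v(x)$ tends to one uniformly over $|y|\le R'$ and $\eta_J\in I$.
For $y<-R'$, it lies in $[0,1]$.
Together with~\eqref{eq:remainder} and~\eqref{eq:UI}, this proves that $u/v-M\to0$ uniformly on $I$.

It remains to bound $M$ away from zero.
Since $|xb(x)|\to\infty$ at both ends of the line, the last identity in~\eqref{eq:apriori} shows that the stationary laws for $\eta_J\in I$ are tight.
The generator maps a smooth compactly supported function to a bounded continuous function, continuously in $\eta_J$ for the supremum norm.
So, along a convergent sequence of amplitudes, each weak limit solves the stationary equation for the limiting amplitude.
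By the uniqueness in Lemma~\ref{lem:comp}, the stationary law is weakly continuous in $\eta_J$.
Then~\eqref{eq:UI} shows that $M$ is continuous.
It is positive by Theorem~\ref{thm:exact}, so $\min_IM>0$.
This proves (i).

By (i) and the continuity of $M$, the ratio in~\eqref{eq:crossover} is asymptotic to $k(\log\tau;\eta_J)/k(\log\tau;\eta_J^*)$.
Applying Lemma~\ref{lem:ML} to the numerator and to the denominator proves (ii).
\end{proof}

\section{Density, survival function, and envelope}
\label{app:transfer}

We prove Lemma~\ref{lem:transfer} by taking limits of translates of $H$.
The limits are identified by a maximum-principle argument of the kind used for Liouville theorems of Choquet--Deny type.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\emph{Limits of translates.}
Let $x_n\to\infty$, and put $H_n(t)=H(x_n+t)/H(x_n)$ and $g_n=-H_n'$.
By~\eqref{eq:balance} and~\eqref{eq:apriori}, we have $e^{-C|t|}\le H_n(t)\le e^{C|t|}$, $g_n\le CH_n$, and $K*g_n\le b_+H_n$.
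Pass to a subsequence along which $H_n\to W>0$ locally uniformly, $g_n\to G=-W'$ weak-$*$ on bounded intervals, and $(K*g_n)(0)$ converges.

For fixed $t$ and $L$,
\[
\int_{-L}^\infty K(t-y)g_n(y)\,dy\longrightarrow\int_{-L}^\infty K(t-y)G(y)\,dy ,
\]
because $K\in L^1$, $K$ vanishes at infinity, and $\int_0^\infty g_n=1$.
Consequently, the limit
\[
c=\lim_{L\to\infty}\lim_{n\to\infty}\int_{-\infty}^{-L}K(y)g_n(y)\,dy\ \ge0
\]
exists.
Since $K(t-y)/K(y)\to e^{-\lambda t}$ as $y\to-\infty$, we get $(K*g_n)(t)\to(K*G)(t)+ce^{-\lambda t}$.
In particular, $K*G\le b_+W$.
By~\eqref{eq:balance}, for every $t$,
\begin{equation}
\label{eq:gnlimit}
\eta_G\,g_n(t)\longrightarrow\kappa W(t)-(K*G)(t)-ce^{-\lambda t}.
\end{equation}
Hence, almost everywhere,
\begin{equation}
\label{eq:limiteq}
\eta_GG+K*G+ce^{-\lambda t}=\kappa W .
\end{equation}

\emph{Extreme decay rates.}
Fix a smooth probability density $\varphi$ with compact support.
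Let $s_+$ and $s_-$ be the upper and lower limits at $+\infty$ of $-(H*\varphi)'/(H*\varphi)$.
Both are finite and nonnegative.
Fix one of the two signs, put $s=s_\pm$, and choose $x_n$ along which this limit is attained.
Then
\[
D=\pm W*(s\varphi+\varphi')
\]
is smooth and nonnegative, and $D(0)=0$.
Convolve~\eqref{eq:limiteq} with the derivative of $\pm(s\varphi+\varphi')$.
All integrals converge absolutely because $K*G$ is locally bounded, and we obtain
\[
\eta_GD''+\kappa D'+\cJ D=\mp c\lambda(s-\lambda)\,\hat\varphi(\lambda)\,e^{-\lambda t}.
\]

Suppose that
\begin{equation}
\label{eq:sign}
\pm c\,(s-\lambda)\ge0 .
\end{equation}
At the minimum point $t=0$, this forces $\cJ D(0)\le0$, and so $D\equiv0$.
Thus $W*\varphi=Ae^{-st}$ with $A>0$.
Now convolve~\eqref{eq:limiteq} with $\varphi$.
Finiteness of $K*G*\varphi$ gives $s\le\lambda$, and the equation becomes
$AP(s)e^{-st}=-c\,\hat\varphi(\lambda)e^{-\lambda t}$.
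So either $P(s)=0$, or $s=\lambda$ and $P(\lambda)<0$.
In both cases $s=\beta$.

We check~\eqref{eq:sign} for $s_+$.
It is clear if $s_+\ge\lambda$.
Otherwise choose $s'\in(s_+,\lambda)$.
Since $H*\varphi$ lies between positive multiples of $H$, and $H\le1$, we have $H_n(-t)\le Ce^{s't}$ for all $t\ge0$ and large $n$.
Then, for $j\ge1$,
\[
\int_{-j-1}^{-j}Kg_n\le K(j)H_n(-j-1)\le Ce^{-(\lambda-s')j},
\]
so $c=0$.
Thus~\eqref{eq:sign} holds, and $s_+=\beta$.
It follows that $s_-\le\lambda$, so~\eqref{eq:sign} also holds for the lower sign, and $s_-=\beta$.

\emph{Conclusion.}
Since $\varphi$ was arbitrary, every limit of translates is $W(t)=e^{-\beta t}$.
The right side of~\eqref{eq:gnlimit} is then continuous, so by~\eqref{eq:limiteq} it equals $\eta_G\beta e^{-\beta t}$ everywhere.
Taking $t=0$ gives $g(x)/H(x)\to\beta$, which is the first equivalence.

For the envelope,
\begin{equation}
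\label{eq:env}
\frac{f_0(e^x)}{H(x)}=\int_\R\exp(-e^{-t})\,\frac{g(x+t)}{H(x)}\,dt
\longrightarrow\beta\int_\R\exp(-e^{-t})\,e^{-\beta t}\,dt=\Gamma(1+\beta).
\end{equation}
Dominated convergence applies because, for large $x$, the ratio in the integrand is at most $Ce^{C|t|}$ for $t<0$ and at most $Ce^{-\beta t/2}$ for $t>0$.

In the setting of Theorem~\ref{thm:uniform}, part (i) of that theorem and Lemma~\ref{lem:kernel}(c) give $g(x+t)/g(x)\to e^{-\beta t}$, uniformly on $I$ and locally uniformly in $t$.
They also give $g(x+t)/g(x)\le2e^{-\beta_0t}$ for $t>0$ and large $x$.
Integration gives $H/g\to1/\beta$ uniformly.
The bound for $t<0$ is uniform by~\eqref{eq:apriori}, so~\eqref{eq:env} is uniform as well.
\end{proof}

\section{Threshold tails under slow saturation}
\label{app:slow}

This appendix proves Theorem~\ref{thm:slow} by constructing barriers for Lemma~\ref{lem:comp}.
Throughout, $P(\lambda)=0$.
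By Lemma~\ref{lem:transfer},
\[
\tau^{1+\lambda}p_\infty(\tau)=u(x)\sim\lambda e^{\lambda x}H(x),\qquad x=\log\tau,
\]
so it suffices to estimate $H$.

\subsection{The tilted operator}

Let $w\ge0$ be a $C^1$ function that vanishes on $(-\infty,1]$, is eventually positive, and satisfies $w'/w\to0$.
Its \emph{barrier} is
\[
W(x)=\int_x^\infty e^{-\lambda y}w(y)\,dy\sim\lambda^{-1}e^{-\lambda x}w(x).
\]
It is bounded, positive, and nonincreasing.
Put $n(y)=e^{\lambda y}\bar\nu(|y|)$ for $y\ne0$.
Fubini's theorem gives
\begin{align*}
e^{\lambda x}\cJ W(x)&=\int_0^\infty\bigl[w(x-y)n(y)-w(x+y)n(-y)\bigr]dy,\\
P(s)&=\eta_Gs-\kappa+\int_0^\infty(e^{sy}-e^{-sy})\,\bar\nu(y)\,dy .
\end{align*}
Using $P(\lambda)=0$, we obtain
\begin{equation}
\label{eq:tilted}
e^{\lambda x}\cA W=\eps w-\cD w,
\end{equation}
where
\begin{equation}
\label{eq:D}
\cD w(x)=\eta_Gw'(x)+\int_0^\infty\bigl[w(x)-w(x-y)\bigr]n(y)\,dy+\int_0^\infty\bigl[w(x+y)-w(x)\bigr]n(-y)\,dy .
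\end{equation}
The formula for $P$ also gives
\begin{equation}
\label{eq:chiint}
\chi(z)=\eta_Gz+\int_0^\infty(1-e^{-zy})\,n(y)\,dy+\int_0^\infty(e^{zy}-1)\,n(-y)\,dy .
\end{equation}
By~\eqref{eq:nutail}, for $y>0$ we have $n(y)\le By^{-1-\alpha}$, with asymptotic equality at infinity.
Also $n(-y)=e^{-2\lambda y}n(y)$.

Call $w$ \emph{admissible} if, in addition, it is $C^2$ and regularly varying, with $w'=O(w/x)$ and $w''=O(w/x^2)$.
For such $w$,
\begin{equation}
\label{eq:expand}
\cD w(x)=m(x)w'(x)+O\bigl(x^{-\alpha}w(x)\bigr)-\int_{-\infty}^{x/2}w(y)\,n(x-y)\,dy,
\qquad m(x)=\eta_G+\int_{-\infty}^{x/2}|y|\,n(y)\,dy .
\end{equation}
To see this, apply Taylor's formula in~\eqref{eq:D} for $y\le x/2$.
The remainder is $O(y^2w(x)/x^2)$, and it integrates to $O(x^{-\alpha}w(x))$.
The range $y>x/2$ of the first integral gives $O(x^{-\alpha}w(x))$ and the last term of~\eqref{eq:expand}.
The same range of the second integral is exponentially small.

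By~\eqref{eq:chi} and~\eqref{eq:chiint}, both $m(x)/x$ and $x^{-\alpha}$ are $O(\chi(1/x))$.
For $\alpha\ge1$, more precisely, $m(x)/x\sim\chi(1/x)$ and $x^{-\alpha}=o(\chi(1/x))$.

\subsection{Critical rate}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(i)]
Let $w$ be admissible with $w(x)=x^r$ for large $x$.
We compute
\[
\Theta(r)=\lim_{x\to\infty}\frac{\cD w(x)}{\chi(1/x)\,w(x)} .
\]

Let $\alpha\ge1$.
The last term of~\eqref{eq:expand} is $O(x^{-1-\alpha}\int_0^xw)$.
This is $O(x^{r-\alpha})$ for $r>-1$, and $O(x^{-1-\alpha}\log x)$ for $r\le-1$.
It is therefore $o(x^r\chi(1/x))$ whenever $r>-\alpha$, and then $\Theta(r)=r$.
For $r<-\alpha$, the integral in~\eqref{eq:expand} is at least a positive multiple of $x^{-1-\alpha}$, which dominates $x^r\chi(1/x)$.
Then $\Theta(r)=-\infty$.

Let $\alpha<1$ and $r>-1$.
The derivative term and the second integral in~\eqref{eq:D} are $O(w(x)/x)$.
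In the first integral, substitute $y=xt$.
The quantity $1-w(x(1-t))/w(x)$ is $O(t)$ for $t\le1/2$, and is $O(1+(1-t)^r\mathbf 1_{\{t<1\}})$ otherwise.
Dominated convergence gives
\[
\frac{x^\alpha\,\cD w(x)}{w(x)}\longrightarrow
B\int_0^\infty\bigl[1-(1-t)^r\mathbf 1_{\{t<1\}}\bigr]t^{-1-\alpha}\,dt
=\frac{B\,\Gamma(1-\alpha)}{\alpha}\,\frac{\Gamma(1+r)}{\Gamma(1+r-\alpha)} .
\]
For $r>0$, the equality is a Beta integral after integration by parts.
It extends to $r>-1$ by analyticity.
Thus $\Theta(r)=\Gamma(1+r)/\Gamma(1+r-\alpha)$.
The integral shows that $\Theta$ increases strictly and continuously from $-\infty$ to $+\infty$ on $(-1,\infty)$, so $\rho$ is well defined.

In both cases, $\Theta(r)>a$ for $r>\rho$, and $\Theta(r)<a$ for $r<\rho$ close to $\rho$.
By~\eqref{eq:tilted}, $\cA W$ is eventually negative in the first situation and eventually positive in the second.
Lemma~\ref{lem:comp} gives $e^{\lambda x}H(x)=x^{\rho+o(1)}$.
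\end{proof}

\subsection{Excess of drift}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(ii)]
Here $\chi(1/x)=o(|\eps(x)|)$.
Choose $r$ with $\gamma-1-\alpha<r<-1$, and an admissible $w$ equal to $x^r$ for large $x$.
By~\eqref{eq:tilted} and~\eqref{eq:expand},
\[
e^{\lambda x}\cA W=(1+o(1))\,\eps w+O(x^{-1-\alpha}),
\]
which is eventually negative.
So $u(x)=O(x^r)$, and $U=\int u=\E[\tau^\lambda]$ is finite.

For $x>0$, define $\cA^\circ$ as $\cA$ with $W(x-y)$ replaced by $W(\max(x-y,x/2))$ in the jump integral.
The proof of Lemma~\ref{lem:comp}(a) applies to $\cA^\circ$ without change.
By Fubini's theorem,
\[
e^{\lambda x}\bigl(\cA W-\cA^\circ W\bigr)(x)=\int_{-\infty}^{x/2}w(y)\,n(x-y)\,dy .
\]
This cancels the last term of~\eqref{eq:expand}.
The same identity holds for the pair $(H,u)$, where $\cA H=0$ and dominated convergence applies to the right side.
Hence
\begin{equation}
\label{eq:Acirc}
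e^{\lambda x}\cA^\circ W\sim\eps w\quad\text{for every admissible }w,\qquad
e^{\lambda x}\cA^\circ H\sim-BU\,x^{-1-\alpha}.
\end{equation}

Every regularly varying function is asymptotic to a smooth function $w$ with $x^jw^{(j)}/w$ convergent for each $j$~\cite[Theorem~1.8.2]{bgt}.
We can therefore choose an admissible $w_0\sim x^{-1-\alpha}/|\eps(x)|$.
Let $W_0$ and $W_1$ be the barriers of $w_0$ and $w_0/x$, so that $W_1=o(W_0)$.
Consider
\[
D=H-cW_0-LW_1\quad\text{if }c>BU,\qquad D=cW_0-H-LW_1\quad\text{if }0<c<BU .
\]
By~\eqref{eq:Acirc}, there is an $R$, independent of $L\ge0$, such that $\cA^\circ D\ge0$ on $(R,\infty)$.
For large $L$, we also have $D\le0$ on $(-\infty,R]$.
So $D\le0$ everywhere.
Letting $c\to BU$ from both sides gives $H\sim BU\,W_0$, and hence $u\sim BU\,w_0$.
\end{proof}

\subsection{Deficit of drift}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(iii)]
For $x\ge x_0$, with $x_0>1$ large, put $z(x)=\chi^{-1}(\eps(x))$.
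This function is continuous, tends to zero, and is regularly varying with index $-\gamma/\ab>-1$.
Fix $c>0$.
Let $w$ be a nondecreasing $C^1$ function that vanishes on $(-\infty,1]$ and equals $\exp(c\int_{x_0}^xz)$ for $x\ge x_0$.

Take $0<c_1<c<c_2$.
By the uniform convergence theorem for regularly varying functions, there is an $h\in(0,1)$ such that, for large $x$,
\[
c_1z(x)\le c\,z(y)\le c_2z(x)\qquad\text{whenever }|y-x|\le hx .
\]
Compare~\eqref{eq:D}, divided by $w(x)$, with~\eqref{eq:chiint} at $c_1z(x)$ and at $c_2z(x)$.
The derivative term and the integrands for $y\le hx$ lie between the corresponding terms of these two expressions.
In all three expressions, the range $y>hx$ contributes $O(x^{-\alpha})=o(\eps(x))$.
Indeed, the first integrand lies between $0$ and $n(y)$, and for large $x$ the second lies between $0$ and $e^{\lambda y}n(-y)$.

Since $\chi(c_jz(x))\sim c_j^{\ab}\eps(x)$, and $c_1,c_2$ can be taken arbitrarily close to $c$, we get $\cD w\sim c^{\ab}\eps w$.
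By~\eqref{eq:tilted}, $\cA W$ is eventually negative if $c>1$ and eventually positive if $c<1$.
Lemma~\ref{lem:comp} and Karamata's theorem on integrals of regularly varying functions now give
\[
\log\bigl(e^{\lambda x}H(x)\bigr)\sim\int_{x_0}^xz(y)\,dy\sim\frac{x\,z(x)}{1-\gamma/\ab}.\qedhere
\]
\end{proof}

\end{document}
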